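# Provable Conversion of Hidden Markov Speech Content: A Sharp Threshold on Autoencoder Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder whose latent is independent of the speaker is known to convert voices exactly when the content is one discrete symbol with distinct probabilities. Practical encoders read sequences, however, and can rewrite whole phrases without changing their distribution. In this work, we ask how quickly an autoencoder must forget distant frames for the guarantee to survive, and we answer the question for hidden Markov content. Let $\tau_R$ be the error in predicting one output frame from the inputs within distance $R$. For almost every hidden Markov model with at least two states, reconstruction and independence force exact conversion, up to a delay, whenever $\sum_R\tau_R<\infty$. For the same models, we construct autoencoders with zero loss and $\tau_R=O(\log^{12}R/R)$ that corrupt a constant fraction of the content. The critical rate is therefore $1/R$, up to logarithms. For finite receptive fields, we also give a guarantee under approximate independence on finite windows.

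## 1 Introduction

Voice conversion should change the speaker of an utterance and preserve what is said. Parallel recordings are scarce, so models are usually trained without seeing a correct conversion. A theory of these models must explain why the training objective determines the content of the output.

Svirsky, Lindenbaum and Shaham (2025) give such an explanation for autoencoders. If the content takes finitely many values with distinct probabilities, then reconstruction and independence between latent and speaker imply exact conversion. A speaker-dependent relabeling of the content would change the latent distribution, and so is excluded.

Their implementation encodes sequences with a non-causal convolutional network. Here distinct symbol frequencies no longer suffice, because an encoder can exchange equally likely phrases for one speaker only. For Markov content of any order with positive transitions, this is possible with a finite receptive field. We therefore ask: *is there a natural content model for which conversion remains guaranteed, and how much memory can the autoencoder then have?*

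We show that hidden Markov models (HMMs), the classical models of speech, restore the guarantee, and that two hidden states are enough. The guarantee covers unbounded receptive fields as long as the dependence on distant frames is summable. It fails just above the rate $1/R$.

Let the content $S=(S_t)_{t\in\mathbb Z}$ be a stationary process with law $\mu$ on the alphabet $\mathbb S=\{0,\dots,M-1\}$, where $M\ge2$. The speaker $C$ is independent of $S$, and we observe the feature sequence $X=f_C(S)$. A feature frame may depend on many content frames, as in coarticulation. The task is to produce $f_{c'}(S)$ from $f_c(S)$ and $c'$.

## 2 Related Work

One line of work obtains identifiability from temporal structure. Hälvä and Hyvärinen (2020) use hidden Markov sources with instantaneous mixing, and Morioka et al. (2021) treat autoregressive mixing of modulated innovations. Yang et al. (2026) analyze unsupervised speech recognition through a channel that factorizes over frames. In domain transfer, Shrestha et al. (2026) remove distribution-preserving maps using sparsity and one aligned pair. Linear blind deconvolution identifies a non-Gaussian i.i.d. source up to scale and delay (Benveniste et al., 1980). These results do not cover arbitrary nonlinear, non-causal maps of a stationary sequence.

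The closest mathematical work is in symbolic dynamics. The marker method (Hedlund, 1969; Boyle et al., 1988) gives many finite-window symmetries of Markov chains; see also Krieger et al. (1992). Ornstein's theory (1974) gives many measurable symmetries of any positive HMM, with no bound on their memory. Parry (1979), Krieger (1983) and Schmidt (1984) found invariants of Markov chains under codes of finite expected length, and Harvey and Peres (2011) found an obstruction at the square-root moment. Boyle and Petersen (2011) survey hidden Markov measures from this viewpoint.

In contrast, we determine all symmetries of a typical HMM that have summable memory in both directions, and we locate the rate at which others appear. To our knowledge, the first result is new even for finite windows.

Several ingredients are borrowed. Tail preservation follows Krieger and Schmidt, and Lemma 2 adapts an argument of Furstenberg (1963). Deriving a projective map from a measurable isomorphism is in the spirit of Sullivan (1986). Our construction uses nested markers, as in Keane and Smorodinsky (1979), and an elementary form of the cancellation argument of Dolgopyat (1998). The finite-window proof uses the probability matrices of spectral learning (Hsu et al., 2012).

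## 3 General Framework

Write $(\sigma x)_t=x_{t+1}$. A *delay* is a power $\sigma^j$ with $j\in\mathbb Z$. A *code* is a measurable map between finite-alphabet sequences that commutes with $\sigma$. The *memory profile* of a code $\varphi$ applied to a stationary process $Y$ is
$$\tau_R(\varphi)=\min_\psi\ \Pr\big[\varphi(Y)_0\ne\psi(Y_{-R},\dots,Y_R)\big].$$
A code has *radius* $R$ if its output at time $0$ is always a function of this window.

For each speaker, $f_c$ is a code with a left inverse $h_c$, which transcribes features into content. The autoencoder consists of a code $e$ and speaker-conditioned codes $d_c$. Its latent is $\hat S=e(X)$, with any finite dictionary. Define
$$T_c=e\circ f_c,\qquad U_c=h_c\circ d_c .$$
Conversion from $c$ to $c'$ outputs $d_{c'}(T_cS)$, whose content is $U_{c'}T_cS$.

The encoder can delay one speaker while the decoder undoes that delay. Neither training objective detects this, so conversion up to a delay is the strongest possible guarantee.

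## 4 Theoretical Analysis

### 4.1 Ideal Sequence Conversion

We begin with a model that attains both objectives exactly.

**Assumption 1 (Zero Loss).** For every $c$, $d_c(T_cS)=f_c(S)$ almost surely, and the law of the sequence $T_cS$ does not depend on $c$.

**Assumption 2 (Hidden Markov Content).** $S$ is emitted by a stationary hidden chain $(H_t)$ with $r\ge2$ states. The transition matrix $P$ is positive and invertible, and the emission probabilities $o_a(j)=\Pr[S_t=a\mid H_t=j]$ are positive. For some letters $a,b$, the $r$ ratios $o_a(j)/o_b(j)$ are distinct.

Let $\pi$ be the stationary row vector. Put $A_a=\operatorname{diag}(o_a)P$ and $A_w=A_{w_1}\cdots A_{w_n}$, so that a word $w$ has probability $\mu(w)=\pi A_w\mathbf 1$. For words of equal length, define
$$\chi(u,v)=\operatorname{tr}(A_uA_v^{-1})\,\operatorname{tr}(A_vA_u^{-1}).$$
This number depends only on $A_uA_v^{-1}$ up to conjugation and scaling.

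**Assumption 3 (Asymmetric Sequence Prior).** The letter probabilities $\mu(a)$ are distinct. Moreover, $\chi(u,v)\ne\chi(a,b)$ whenever $u,v$ differ in at least two positions and $a\ne b$ are letters.

The first part is the condition of Svirsky et al. The second says that an edit of several letters cannot imitate an edit of one letter. The next lemma, proved in Appendix B, shows that this is typical.

**Lemma 1.** *For every $r,M\ge2$, Assumptions 2 and 3 hold for Lebesgue-almost every choice of transition and emission probabilities. For $r=2$, they hold on a nonempty open set.*

**Assumption 4 (Summable Memory).** For every speaker, each of $f_c,h_c,e,d_c$ satisfies $\sum_R\tau_R<\infty$ on its input process.

This includes finite receptive fields, data-dependent receptive fields of finite mean, and exponentially decaying profiles.

Call a code *tail-preserving* if the following holds on a set of probability one: inputs that agree at all sufficiently late times have outputs that do too, and likewise for early times.

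**Proposition 1 (Rigidity).** *Under Assumptions 2 and 3, let $g$ be an invertible code that preserves $\mu$. If $g$ and $g^{-1}$ are tail-preserving, then $g$ equals a delay almost surely.*

**Corollary 1 (Exact Conversion).** *Under Assumptions 1–4, for every $c,c'$ there is an integer $j$ such that*
$$d_{c'}\big(e(f_c(S))\big)=\sigma^jf_{c'}(S)\quad\text{almost surely.}$$

Both proofs are in Appendix C. The past and future of an HMM interact through an $r$-dimensional vector, on which a tail-preserving symmetry must act projectively. The symmetry therefore preserves $\chi$ and maps one-letter edits to one-letter edits. This leaves only delays.

### 4.2 Slower Forgetting Permits Wrong Conversion

Given a code $g$ with $g\circ g=\mathrm{id}$, define its *two-speaker model* by
$$f_c(s)_t=(s_t,c),\qquad e(f_c(s))=g^c(s),\qquad d_c(z)=f_c(g^c(z)),\qquad c\in\{0,1\}.$$
This model reconstructs perfectly, and its converted content is $gS$.

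**Proposition 2 (Sharpness of the Memory Condition).** *Under Assumption 2, there is a $\mu$-preserving code $g$ with $g\circ g=\mathrm{id}$ almost surely such that*
$$\tau_R(g)=O\!\left(\frac{\log^{12}R}{R}\right),\qquad \inf_{j\in\mathbb Z}\Pr[(gS)_0\ne S_j]>0 .$$
*Its two-speaker model satisfies Assumption 1 and converts a positive fraction of frames incorrectly at every delay.*

Thus, for almost every HMM, the bound $\tau_R=O(R^{-\theta})$ guarantees conversion when $\theta>1$ and does not when $\theta<1$. The construction, in Appendix E, first exchanges phrases of nearly equal probability. It then cancels the discrepancy at successively larger scales, using a short stretch of letters in each long block.

### 4.3 Approximate Convergence with a Finite Receptive Field

Suppose now that $T_c$ and $U_c$ are defined on all sequences and have radius $R\ge1$. The transcriber $h_c$ may, for example, round imperfect decoder outputs. Set
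$$\epsilon=\sup_c\Pr[(U_cT_cS)_0\ne S_0],\qquad \delta_W=\sup_c\operatorname{TV}\big(P_{\hat S_{1:W}\mid C=c},P_{\hat S_{1:W}}\big).$$
Define the *sequence margin* $\Delta_R$ as the minimum of all gaps $|\mu(a)-\mu(b)|$ and $|\chi(u,v)-\chi(a,b)|$ in Assumption 3, over words of length at most $4R+1$.

**Proposition 3 (Robust Conversion).** *Under Assumptions 2 and 3, there are constants $q,B$, depending only on the HMM, with the following property. If*
$$W\ge18R+2q+1,\qquad \max(\epsilon,\delta_W)\le\Delta_Re^{-BR},$$
*then for every $c,c'$ there is $j$ with $U_{c'}T_c=\sigma^j$ and $T_c=T_{c'}\sigma^j$.*

The converted signal is then exactly the model's reconstruction of the delayed target, so conversion adds no error to reconstruction. The proof is in Appendix F. On the open set of Lemma 1, $\Delta_R$ is bounded below uniformly in $R$. The next result, proved in Appendix D, shows that the exponential factor is necessary.

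**Proposition 4 (Finite-Window Obstructions).** *Under Assumption 2, there is $\gamma>0$ such that, for all large $R$, some involution $G$ of radius $R$ is not a delay and satisfies $\Pr[(GS)_0\ne S_0]\ge\gamma$. Its two-speaker model has*
$$\epsilon=0,\qquad \delta_1=0,\qquad \delta_W\le(W+2R)e^{-\gamma R}\quad\text{for all }W.$$
*If $S$ is instead a Markov chain of any order with positive transitions, one can have $\delta_W=0$ for all $W$.*

The Markov case is an instance of the classical marker method.

## 5 Consequences for the Practical Instantiation

The method of Svirsky et al. penalizes dependence between the speaker and single latent frames, which corresponds to $\delta_1$. By Proposition 4, this penalty can vanish together with the reconstruction loss while the content is corrupted. Proposition 3 shows that windows proportional to the receptive field suffice, although the required accuracy is exponential in that field.

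## 6 Conclusion

For typical hidden Markov content, reconstruction and latent independence determine the conversion up to a delay among all autoencoders with summable memory. This fails within a polylogarithmic factor of the rate $1/R$. For positive Markov content, it already fails at finite range.

## A Additional Lemmas

Throughout the appendices, except Appendix B, Assumption 2 is in force and implied constants depend only on the HMM. We identify $\mathbb S$ with $\mathbb Z/M$ and write $x^-=(x_t)_{t<0}$ and $x^+=(x_t)_{t\ge0}$. We use four standard facts.

**(F1)** Let $\kappa=\min_{a,j}o_a(j)$. Given all other letters, each value of $S_t$ has probability in $[\kappa,1-\kappa]$. Finite edits therefore preserve null sets. Positivity also gives $\mu(uv)\asymp\mu(u)\mu(v)$ and $\mu(w)\asymp\|A_w\|$.

**(F2)** Positive matrices contract Hilbert's projective metric (Birkhoff, 1957). Hence, for some $\lambda<1$ and all words $u,w,v$,
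$$\log\mu(uwv)=\log\mu(uw)+\log\mu(wv)-\log\mu(w)+O(\lambda^{|w|}).$$
Also, $\pi A_s/\mu(s)$ converges to a positive row vector $\alpha(x^-)$ along suffixes $s$ of $x^-$. Likewise, $A_t\mathbf 1/\mu(t)$ converges to a positive column vector $\beta(x^+)$ along prefixes $t$ of $x^+$. Each of these vectors is determined up to $O(\lambda^n)$ by the $n$ letters nearest the origin.

**(F3)** Past and future are independent given $H_0$. With marginal laws $\mu^\pm$, this gives
$$d\mu=\alpha(x^-)\beta(x^+)\,d\mu^-d\mu^+ .$$
Moreover, $\beta(x^+)\propto A_{x_0}\beta((\sigma x)^+)$ and $\alpha((\sigma x)^-)\propto\alpha(x^-)A_{x_0}$.

**(F4)** An event invariant under finite edits has probability $0$ or $1$. Indeed, the conditional law of a fixed window, given all letters outside $[-n,n]$, converges uniformly to its unconditional law.

**Lemma 2.** *Each of $\alpha(S^-)$ and $\beta(S^+)$ lies in any fixed proper subspace with probability zero. Consequently, there are words $s_1,\dots,s_r,t_1,\dots,t_r$ of a common length $q$ with the following property. The matrices $\Lambda_p$ with rows $\pi A_{ps_i}/\mu(p)$ and $\Gamma_z$ with columns $A_{t_iz}\mathbf 1/\mu(z)$ are bounded and have bounded inverses, uniformly over words $p,z$.*

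*Proof.* Let $\nu_j$ be the law of $\beta(S^+)$ given $H_0=j$. For a subspace $V$,
$$\nu_j(V)=\sum_{a,k}o_a(j)P_{jk}\,\nu_k(A_a^{-1}V).$$
Take the least dimension in which some subspace has positive mass under some $\nu_j$. Distinct subspaces of this dimension meet in null sets. Hence, in this dimension, the supremum of $\nu_j(V)$ is attained by a finite nonempty set of pairs $(j,V)$.

The weights in the display are positive and sum to one. The finite family of maximizing subspaces is therefore permuted by every $A_a$, and so by $A_aA_b^{-1}$. For suitable $a,b$, this last matrix is diagonal with distinct positive entries. A power of it fixes every member of the family, so all members are coordinate subspaces. But $A_a$ maps a nonzero coordinate subspace to a subspace containing a positive vector. The dimension must therefore be $r$.

The same argument applies to $\alpha$, using row vectors and the backward weights $\pi_jo_a(j)P_{jk}/\pi_k$.

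Finally, choose $r$ pasts whose $\alpha$-vectors form a basis and $r$ futures whose $\beta$-vectors form a basis. Truncate them to a large length $q$ and apply (F1) and (F2). ∎

Call two sequences *neighbors* if they differ at exactly one site.

**Lemma 3.** *Let $g:\mathbb S^{\mathbb Z}\to\mathbb S^{\mathbb Z}$ be a code that is injective on a set of full measure. Suppose that, for almost every $x$, it maps all neighbors of $x$ to neighbors of $gx$. Then $g$ is almost surely a fixed delay followed by a fixed permutation of the alphabet.*

*Proof.* By (F1), we may work on a full-measure set invariant under finite edits. A *line* consists of the $M$ sequences that agree outside one given site. Pairwise neighboring sequences lie on a line. Thus $g$ maps the line through $x$ at site $t$ onto the line through $gx$ at some site $\phi_x(t)$, inducing a permutation $\varpi_{x,t}$ of letters. By injectivity, $\phi_x(s)\ne\phi_x(t)$ for $s\ne t$.

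Let $x^s,x^t,x^{st}$ be obtained by an edit at $s$, an edit at $t$, and both edits. The sequences $gx^s$ and $gx^t$ differ at two sites, so they have exactly two common neighbors. One is $gx$, and hence $gx^{st}$ is the opposite corner of the rectangle.

It follows that editing $x$ at $s$ changes neither $\phi_x(t)$ nor $\varpi_{x,t}$. Editing at $t$ does not change them either. By (F4), both are almost surely constant, and shift equivariance gives the claim. ∎

## B Proof of Lemma 1

Assumption 2 and distinctness of the letter probabilities hold almost everywhere. It remains to treat $\chi$. Removing a common prefix or suffix does not change $\chi(u,v)$, so assume $u_1\ne v_1$, $u_n\ne v_n$ and $n\ge2$.

**Step 1: two hidden states.** Choose pairwise nonparallel vectors $o_a$ with distinct coordinate sums. Let $P$ be invertible with all entries within $\theta$ of $1/2$. Put $U=A_uP^{-1}$ and $V=A_vP^{-1}$.

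For any nonzero nonnegative matrix $N$, the entries of $PNP$ agree up to a factor $1+O(\theta)$, as do those of $P$. After positive rescaling, we therefore have, uniformly in the words,
$$U=o_{u_1}o_{u_n}^{\top}+O(\theta),\qquad V=o_{v_1}o_{v_n}^{\top}+O(\theta).$$
For $2\times2$ matrices,
$$\chi(u,v)=\frac{\big(\det(U+V)-\det U-\det V\big)^2}{\det U\,\det V}.$$
Both determinants in the denominator are $O(\theta)$, whereas
$$\det(U+V)=\det[o_{u_1}\ o_{v_1}]\,\det[o_{u_n}\ o_{v_n}]+O(\theta).$$
Hence $|\chi(u,v)|=\Omega(\theta^{-2})$ uniformly in $u,v$. On the other hand, $\chi(a,b)$ does not depend on $P$. The estimates are locally uniform in the emissions, so small $\theta$ gives an open set with a uniform margin.

**Step 2: any number of states.** For fixed $u,v,a,b$, the difference $\chi(u,v)-\chi(a,b)$ is a rational function of the free parameters. Take $P=P_2\oplus I_{r-2}$, with the first two states as in Step 1 and uniform emissions in the others. Then $A_uA_v^{-1}=Z\oplus I_{r-2}$, where $\det Z$ does not depend on $P_2$.

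By Step 1, $|\operatorname{tr}Z|$ and $|\operatorname{tr}Z^{-1}|$ diverge as $\theta\to0$. The rational function is thus not identically zero, and its zero set is null. There are countably many choices of $u,v,a,b$. ∎

## C Proofs of Proposition 1 and Corollary 1

**Step 1: the symmetry is piecewise a product map.** By (F3), $\mu$ is equivalent to $\mu^-\otimes\mu^+$. Fix a typical past $z^-$ and put $F(x^+)=(g(z^-,x^+))^+$. Tail preservation gives
$$(gx)^+=F(x^+)+v(x)$$
almost surely, where $v(x)$ has finite support and so takes countably many values. The same holds for pasts and for $g^{-1}$.

Partition according to the four finite corrections, evaluating those for $g^{-1}$ at $gx$. On each piece $E$,
$$gx=(g^-(x^-),g^+(x^+)),$$
where $g^\pm$ are defined on measurable sets on which they have measurable left inverses.

Let $m^\pm$ be the pullback of $\mu^\pm$ by the injection $g^\pm$. Let $J^\pm$ be the density of its absolutely continuous part with respect to $\mu^\pm$. Since $g$ preserves $\mu$, on $E$ we have
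$$d\mu=\alpha(g^-x^-)\beta(g^+x^+)\,dm^-dm^+ .$$
Comparing absolutely continuous parts and discarding a null set gives
$$\alpha(x^-)\beta(x^+)=\alpha'(x^-)\beta'(x^+)\quad\text{on }E,\tag{1}$$
where $\alpha'=J^-\cdot(\alpha\circ g^-)$ and $\beta'=J^+\cdot(\beta\circ g^+)$.

**Step 2: it acts projectively on the hidden vectors.** Let $E'\subseteq E$ have positive measure, and remove the futures whose sections in $E'$ are null. By Fubini's theorem, for a positive-measure set of tuples $(x_1^-,\dots,x_r^-)$, the set
$$D=\{x^+:(x_i^-,x^+)\in E'\text{ for all }i\}$$
has positive measure. By Lemma 2, we can choose a tuple whose vectors $\alpha(x_i^-)$ are independent.

Solving the $r$ equations (1) gives $\beta=\Phi\beta'$ on $D$ for a constant matrix $\Phi$. The vectors $\beta(x^+)$ with $x^+\in D$ span $\mathbb R^r$, so $\Phi$ is invertible. Also, $\{x\in E':x^+\in D\}$ has positive measure. By exhaustion, there is a measurable, countably valued function $\Phi(x)\in GL_r(\mathbb R)$ with
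$$\beta(x^+)\propto\Phi(x)\,\beta((gx)^+)\quad\text{almost surely.}$$

Write $y=gx$. By (F3), $\beta((\sigma y)^+)$ is an eigenvector of $(\Phi(x)A_{y_0})^{-1}A_{x_0}\Phi(\sigma x)$. This matrix takes countably many values, and the eigenvectors of a nonscalar matrix lie in finitely many proper subspaces. Since $\sigma y$ has law $\mu$, Lemma 2 shows that the matrix is scalar almost surely. Iterating,
$$A_{x_{[-n,n)}}\Phi(\sigma^nx)\propto\Phi(\sigma^{-n}x)A_{y_{[-n,n)}}.\tag{2}$$

**Step 3: it preserves one-letter edits.** Obtain $\tilde x$ by adding a fixed nonzero residue to $x_0$. By (F1), its law is at most $\kappa^{-1}\mu$.

Being countably valued, $\Phi$ agrees with a function of finitely many coordinates outside a set of arbitrarily small measure. Therefore
$$\Pr\big[\Phi(\sigma^nx)=\Phi(\sigma^n\tilde x)\text{ and }\Phi(\sigma^{-n}x)=\Phi(\sigma^{-n}\tilde x)\big]\to1 .$$
Almost surely, both equalities hold for infinitely many $n$.

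By tail preservation, $gx$ and $g\tilde x$ differ at finitely many sites. Choose such an $n$ large enough that $[-n,n)$ contains them, and let $u,v$ be the two output words on this interval. By (2), $A_uA_v^{-1}$ is conjugate to a multiple of $A_{x_0}A_{\tilde x_0}^{-1}$. Thus
$$\chi(u,v)=\chi(x_0,\tilde x_0).$$
Assumption 3 and injectivity imply that $gx$ and $g\tilde x$ are neighbors. By shift equivariance the same holds for edits at every site.

Lemma 3 now applies. Its permutation preserves the distinct letter probabilities, so it is the identity. This proves Proposition 1. ∎

**Proof of Corollary 1.** Suppose $\sum_R\tau_R(\varphi)<\infty$. By Borel–Cantelli, almost surely the optimal predictor of radius $\lfloor|t|/2\rfloor$ is correct at time $t$ for all large $|t|$. Hence $\varphi$ is tail-preserving. This property passes to compositions, and so to $T_c$ and $U_c$.

Let $\nu$ be the common latent law. Reconstruction gives $U_cT_c=\mathrm{id}$ $\mu$-almost surely. It follows that $T_cU_c=\mathrm{id}$ and $d_c=f_cU_c$ hold $\nu$-almost surely. Thus $g=U_{c'}T_c$ preserves $\mu$ and has inverse $U_cT_{c'}$. By Proposition 1, $g=\sigma^j$, and the converted output is $f_{c'}(gS)=\sigma^jf_{c'}(S)$. ∎

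## D Proof of Proposition 4

**Step 1: marker codes.** For large $L$, choose a *marker* $m=10^t$ with $\kappa/L\le\mu(m)\le1/L$. By (F1), this is possible with $t=O(\log L)$. Distinct occurrences of $m$ cannot overlap. A *gap* is the word between two consecutive occurrences.

Let $\iota$ be a length-preserving involution of the words that do not contain $m$, moving only words of bounded length. Replace every gap $w$ by $\iota w$. Marker positions are unchanged, so this defines an involution $G$, both on sequences and on finite words.

If $R$ is at least $|m|$ plus the largest moved length, then $G$ has radius $R$. Its finite and infinite versions agree at distance at least $R$ from the ends of a word. With $d_H$ denoting Hamming distance, stationarity gives
$$\Pr[(GS)_0\ne S_0]=\sum_w d_H(w,\iota w)\,\mu(mwm),\qquad \mu(mwm)\asymp L^{-2}\mu(w).\tag{3}$$

Suppose one replacement changes the log-probability of any containing word by at most $\eta$. Applying the bijection $G$ to words of length $W+2R$ shows that
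$$\operatorname{TV}\big(P_{(GS)_{1:W}},P_{S_{1:W}}\big)\le(W+2R)\eta.\tag{4}$$

**Step 2: choosing the replacements.** Every word of length $k$ has probability at most $(1-\kappa)^k$. So there are $\gamma_1,\gamma_2>0$ such that, for large $k$, every Hamming ball of radius $\gamma_1k$ has mass at most $e^{-\gamma_2k}$.

For $L/4\le k\le L/2$, classify the $m$-free words of length $k$ by:

- their first and last $\lceil\gamma_3L\rceil$ letters;
- their letter counts;
- their log-probability, rounded to precision $e^{-\gamma_3L}$.

For small $\gamma_3>0$ and large $L$, there are at most $e^{\gamma_2k/2}$ classes. In each class, take a maximal collection of disjoint pairs at Hamming distance at least $\gamma_1k$, and let $\iota$ exchange each pair.

The unpaired words of a class lie in one Hamming ball, so all unpaired words of length $k$ have total mass $o(1)$. The $m$-free words have mass at least $1-k\mu(m)\ge1/2$. Summing (3) over $k$ gives $\Pr[(GS)_0\ne S_0]=\Omega(1)$. Since $G$ is an involution other than the identity, it is not a delay.

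**Step 3: dependence.** Each replacement preserves letter counts, so $\delta_1=0$ by stationarity. By (F2) and the common end letters, a replacement changes log-probabilities in any context by $e^{-\Omega(L)}$. Taking $L=R$ in (4) gives the bound on $\delta_W$.

For a positive Markov chain of order $n$, the probability bounds in (F1) still hold for some $\kappa>0$. Replace the rounded log-probability by the counts of all subwords of length $n+1$, which take polynomially many values. Replacements then preserve probabilities exactly, and (4) holds with $\eta=0$. ∎

## E Proof of Proposition 2

We first show that a short stretch of letters can adjust a log-probability very finely.

**Lemma 4.** *Let $L$ be large and $\ell=\lceil\log^3L\rceil$. For any words $p,z$, draw $\rho\in\mathbb S^\ell$ with probability proportional to $\mu(p\rho z)$, and put $Y=\log\mu(p\rho z)$. There is a function $F$ with $|F'|,|F''|=O(1)$ and*
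$$\sup_y\big|\Pr[Y\le y]-F(y)\big|\le L^{-30}.$$

*Proof.* Let $J(w)$ be the ratio of the second singular value of $A_w$ to the first. For any contexts $p',z'$, Lemma 2 gives
$$\big(\mu(p's_iwt_jz')\big)_{ij}=\mu(p')\mu(z')\,\Lambda_{p'}A_wΓ_{z'} .$$
The entries of this matrix are mutually comparable by (F1). Its largest $2\times2$ minor, divided by the square of an entry, is comparable to $J(w)$. Writing $y_{ij}$ for the logarithms of the entries, we get
$$\max_{i,i',j,j'}|y_{ij}-y_{ij'}-y_{i'j}+y_{i'j'}|\asymp J(w).\tag{5}$$
By (F2), $J(w)=O(\lambda^{|w|})$. Invertibility gives $J(wa)=\Omega(J(w))$, and the empty word has $J=1$.

Fix $1\le|\xi|\le L^{100}$. Divide $\rho$ into $\Omega(\log^2L)$ cells of length $b=\lceil B_1\log L\rceil$, separated and flanked by spacers of length at least $b$. Here $B_1$ is a large constant. Condition on the spacers.

By (F2), $Y$ is a constant plus $\sum_kY_k+O(\ell\lambda^b)$, where $Y_k$ is the log-probability of cell $k$ together with its two spacers. Consequently, the law of the cells is within $O(\ell\lambda^b)$ in total variation of the product law with weights $e^{Y_k}$.

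Parse one cell as $s\,w\,t\,v$ with $|s|=|t|=q$. Here $w$ is the shortest word following $s$ with $B_2|\xi|J(w)\le1$, where $B_2>1$ exceeds the upper constant in (5). This parsing fits in the cell for large $B_1$. Changing $s$ or $t$ does not change $w$, and minimality gives $|\xi|J(w)=\Omega(1)$.

Given $w$ and $v$, each pair $(s,t)$ has probability at least $\kappa^{2q}$. By (5), four of these pairs give phases $\xi Y_k$ whose alternating sum has absolute value between a positive constant and $1$. These phases cannot all be close modulo $2\pi$. Hence $|\mathbb E e^{i\xi Y_k}|\le1-\Omega(1)$ under the product law, and
$$|\mathbb E e^{i\xi Y}|\le e^{-\Omega(\log^2L)}+O(L^{100}\ell\lambda^b)\le L^{-300}.$$

Let $F$ be the distribution function of $Y$ plus an independent centered Gaussian with standard deviation $L^{-50}$. Fourier inversion, split at $|\xi|=1$ and $|\xi|=L^{100}$, gives $|F'|,|F''|=O(1)$. The Gaussian exceeds $L^{-40}$ in absolute value with probability $O(L^{-40})$. Since $F'$ is bounded, the two distribution functions differ by $O(L^{-40})$. ∎

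**Step 1: scales.** Fix a large integer $L_1$ and put
$$L_{n+1}=L_n^2,\qquad \ell_n=\lceil\log^3L_n\rceil,\qquad N_n=L_n\ell_n,\qquad \eta_n=L_n^{-10}.$$
Let $m_n$ be a marker at scale $L_n$. We construct gap involutions $\iota_n$ such that:

1. only words of length at most $N_n$ are moved;
2. a moved word keeps its first and last $\ell_n$ letters;
3. $|\log\mu(\iota_nw)-\log\mu(w)|\le2\eta_n$.

The associated code $G_n$ has radius $2N_n$. By (F2), each replacement changes log-probabilities in any context by at most $3\eta_n$. Replacements also preserve the occurrences of $m_{n+1}$, because $m_{n+1}$ begins with $m_n$ and has length less than $\ell_n$.

Appendix D supplies $\iota_1$, with $\Pr[(G_1S)_0\ne S_0]\ge\gamma$ for a constant $\gamma$ independent of $L_1$.

**Step 2: correcting the previous level.** Suppose $\iota_n$ is given, and write $L,\ell,N,\eta,m$ for the quantities at level $n+1$. Split each word with length in $[4\ell,N]$ as
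$$p\,\rho\,p'\,v\,p'',\qquad |p|=|\rho|=|p'|=|p''|=\ell .$$
Call $\rho$ the *reservoir* and $v$ the *body*. We aim to replace $v$ by $v^*=G_nv$ and compensate in the reservoir. Words with $v^*=v$ are left fixed.

Otherwise, fix $p,p',p''$ and the unordered pair $\{v,v^*\}$. Put $Y(\rho)=\log\mu(p\rho p'vp'')$. By (F2) applied across $p'$,
$$\log\mu(p\rho p'v^*p'')=Y(\rho)+D+O(\lambda^\ell),\qquad |D|\le3N\eta_n\le L^{-3},$$
where $D$ does not depend on $\rho$.

Partition $\mathbb R$ into intervals of length $\eta$. For each interval $I$, match as many reservoirs $\rho$ with $Y(\rho)\in I$ as possible to reservoirs $\rho'$ with $Y(\rho')+D\in I$. Pair the words $p\rho p'vp''$ and $p\rho'p'v^*p''$ accordingly. Paired words have log-probabilities within $2\eta$.

Within one interval, all words on both sides have the same probability up to a factor $1+O(L^{-3})$. The fraction of mass left unmatched on either side is therefore
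$$O\Big(L^{-3}+\sum_I\big|\Pr[Y\in I]-\Pr[Y+D\in I]\big|\Big).$$
By (F1), only $O(\ell/\eta)$ intervals contribute. By Lemma 4, each contributes $O(\eta|D|+L^{-30})$. The unmatched fraction is thus $O(L^{-2})$.

Let $\iota_{n+1}$ exchange the pairs in which both words are $m$-free, and fix all other words. Properties 1–3 hold.

**Step 3: few corrections fail.** Call a gap at level $n+1$ *regular* if its length lies in $[4\ell,N]$ and $\iota_{n+1}$ replaces its body $v$ by $G_nv$.

Suppose an $m$-free word has a partner containing $m$. That occurrence must meet the reservoir, because level-$n$ replacements create no copy of $m$. At each length, words with such an occurrence have mass $O(\ell/L)$, and partners have comparable probabilities. So the irregular $m$-free words of each length in $[4\ell,N]$ have mass $O(\ell/L)$. As in (3), site $0$ lies in such a gap with probability
$$O\Big(L^{-2}\sum_{k\le N}k\cdot\frac{\ell}{L}\Big)=O(\ell^3/L).$$

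Gaps shorter than $4\ell$ contribute $O(\ell/L)$. Each successive slot of length $|m|$ is a marker with conditional probability $\Omega(1/L)$, so gaps longer than $N$ contribute $e^{-\Omega(\log^2L)}$. Hence
$$\Pr[0\text{ lies in an irregular gap at level }n+1]=O(\ell_{n+1}^3/L_{n+1}).\tag{6}$$

**Step 4: the limit is an exact symmetry.** Let $E_n$ be the event that $[-4N_n,4N_n]$ lies in the body of a regular gap at level $n+1$. By (6) and a union bound over nearby markers,
$$\Pr[E_n^c]=O\big((N_n+\ell_{n+1}^3)/L_{n+1}\big)=O(\ell_n/L_n).$$
On $E_n$, the sequences $G_{n+1}S$ and $G_nS$ agree on $[-2N_n,2N_n]$. By Borel–Cantelli, $G_n$ converges coordinatewise almost surely to a code $g$. Moreover, $gS=G_nS$ on that window for all large $n$.

Since $N_n\eta_n\to0$, (4) shows that $g$ preserves $\mu$. The agreement on the window gives $(G_ngS)_0=(G_nG_nS)_0=S_0$ for all large $n$. As $gS$ has law $\mu$, the left side converges to $(ggS)_0$. Thus $g\circ g=\mathrm{id}$ almost surely.

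**Step 5: the content is wrong at every delay.** For large $L_1$,
$$\Pr[(gS)_0\ne S_0]\ge\gamma-\sum_n\Pr[E_n^c]\ge\gamma/2 .$$
The pairs $(S,gS)$ and $(gS,S)$ have the same law. For $j\ne0$, (F1) therefore gives
$$\kappa\le\Pr[S_0\ne S_{2j}]\le\Pr[S_0\ne(gS)_j]+\Pr[(gS)_j\ne S_{2j}]=2\Pr[(gS)_0\ne S_j].$$

**Step 6: the memory profile.** Call a site *blocked* if it lies in an occurrence of $m_{n+1}$, among the $3\ell_{n+1}$ sites after one, or among the $\ell_{n+1}$ sites before one.

Define a predictor $\psi_n$ as follows. It outputs $(G_nS)_0$ if site $0$ lies in a level-$n$ gap of length at most $N_n$ that, together with its two markers, contains no blocked site. Otherwise it outputs $S_0$. This predictor has radius $2N_n$.

It equals $(G_{n+1}S)_0$ unless site $0$ lies in a reservoir or an irregular gap at level $n+1$. By (6) and Step 4,
$$\Pr[\psi_n\ne(gS)_0]\le O(\ell_{n+1}^3/L_{n+1})+\sum_{k>n}\Pr[E_k^c]=O(\ell_{n+1}^3/L_{n+1}).$$
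If $2N_n\le R<2N_{n+1}$, then $\ell_{n+1}=O(\log^3R)$ and $1/L_{n+1}\le2\ell_{n+1}/R$. Consequently,
$$\tau_R(g)=O(\ell_{n+1}^4/R)=O(\log^{12}R/R).\qquad∎$$

## F Proof of Proposition 3

**Step 1: small errors imply invertibility.** Take $q$ from Lemma 2 and $B$ large. Every content word of length $4R+1$ has probability at least $\kappa^{4R+1}>\epsilon$, so $U_cT_c=\mathrm{id}$ everywhere.

A latent word of length $4R+1$ that is possible for speaker $c$ has probability at least $\kappa^{6R+1}>2\delta_W$. It is therefore possible for $c'$. The code $T_{c'}U_{c'}$ has radius $2R$ and fixes the image of $T_{c'}$, so it also fixes the image of $T_c$.

Thus $g=U_{c'}T_c$ satisfies $T_{c'}g=T_c$ and has inverse $U_cT_{c'}$. Both have radius $k=2R$. On windows of length $W-2R$, the law of $gS$ is within $2\delta_W$ of $\mu$.

**Step 2: finite windows determine $\chi$.** Let $y,\tilde y$ differ only at site $0$, with letters $a,b$. Their preimages $x,\tilde x$ differ only within $[-k,k]$, where they spell words $u,v$. Put $w=y_{[-4k,4k]}$ and $\tilde w=\tilde y_{[-4k,4k]}$.

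Consider the event that $gS$ spells $s_iwt_j$ on $[-4k-q,4k+q]$. It forces $S=x$ on $[-3k,3k]$, which in turn forces the required outputs on $[-2k,2k]$. Each remaining output depends only on $S_{<-k}$ or only on $S_{>k}$.

The event is therefore the intersection of a condition on $S_{<-k}$ indexed by $i$, the condition $S_{[-k,k]}=u$, and a condition on $S_{>k}$ indexed by $j$. The outer conditions are the same for $\tilde w$. Conditioning on $H_{-k}$ and $H_{k+1}$, the two $r\times r$ matrices of event probabilities factor as
$$K=\Lambda'A_u\Gamma',\qquad \tilde K=\Lambda'A_v\Gamma'.$$

They are entrywise within $2\delta_W$ of $\Lambda_\emptyset A_w\Gamma_\emptyset$ and $\Lambda_\emptyset A_{\tilde w}\Gamma_\emptyset$. These matrices and their inverses have norm $e^{O(R)}$. For large $B$, the matrices $K,\tilde K$ are therefore invertible, and
$$\chi(u,v)=\operatorname{tr}(K\tilde K^{-1})\operatorname{tr}(\tilde KK^{-1})=\chi(w,\tilde w)+O(e^{O(R)}\delta_W).$$
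Here $\chi(w,\tilde w)=\chi(a,b)$, and the error is smaller than $\Delta_R$. Hence $x,\tilde x$ are neighbors.

**Step 3: conclusion.** By Lemma 3, $g^{-1}$ is a delay followed by a letter permutation. This holds everywhere, by continuity and full support. A nontrivial permutation would change some letter probability by at least $\Delta_R>2\delta_W$. So $g=\sigma^j$ and $T_c=T_{c'}\sigma^j$. ∎

## G Limitations

The results concern population losses, deterministic codes and finite alphabets, and we report no experiments. Assumption 3 is sufficient, and we do not characterize the exceptional HMMs. Some exist: if $o_a\propto o_b$ for two distinct letters, then $A_{ab}=A_{ba}$, and exchanging the gaps $ab$ and $ba$ is an exact symmetry. Finally, Corollary 1 and Proposition 2 leave a polylogarithmic gap around the rate $1/R$.
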